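\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Lb}{\mathcal{L}_\beta}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\Val}{\mathrm{Val}}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{Sharp Iteration Complexity of the Accelerated Symmetric ADMM without the Kurdyka-{\L}ojasiewicz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\small\bf Abstract}\vskip 1mm
Bai, Liang, Guo and Jing proved that the squared residuals of their accelerated symmetric ADMM for nonconvex problems have the pointwise rate $\mathcal{O}(1/k)$, without using the Kurdyka-{\L}ojasiewicz (KL) inequality. We show that the same algorithm is faster when the smooth term has more derivatives, even if the KL inequality fails. Let the iterates be bounded, the nonsmooth term be semialgebraic or definable, and the smooth term have H\"older order $p\ge2$. Let $d$ be the smaller of the dimension of the nonsmooth block and one plus the rank of its constraint matrix. Then the rate is $\mathcal{O}(k^{-\max\{1,\,2(p-1)/(p+d-2)\}})$. In particular it is $\mathcal{O}(k^{-2+\delta})$ for every $C^\infty$ loss and every $\delta>0$. A lower bound shows that the exponent is exact for all $p$, all $d$ and all admissible parameters. For $l_{1/2}$-regularized least squares and logistic regression we obtain $\mathcal{O}(k^{-2})$ and $\mathcal{O}(k^{-2+\delta})$, with constants that do not depend on the numbers of unknowns and observations.

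\vskip 3mm\noindent{\small\bf Keywords:} Nonconvex optimization, symmetric ADMM, complexity, quantitative Sard theorem, sparse recovery

\noindent{\small\bf Mathematics Subject Classification (2020):} 58K05; 65Y20; 90C26; 90C60

\section{Introduction}
This paper is about the two-block problem
\begin{equation}\label{prob}
\min\{f(\x)+g(\y)\ |\ A\x+B\y=b,\ \x\in\R^m,\ \y\in\R^n\}.
\end{equation}
Here $f:\R^m\to(-\infty,+\infty]$ is proper and lower semicontinuous, $g:\R^n\to\R$ has an $L_g$-Lipschitz gradient, and $A\in\R^{l\times m}$, $B\in\R^{l\times n}$, $b\in\R^l$. Neither function needs to be convex. Two typical instances, both taken from \cite{BLGJ}, are the sparse recovery model
\begin{equation}\label{ex1}
\min\Big\{\mu\|\x\|_{1/2}^{1/2}+\tfrac12\|\y-\mathbf{c}\|^2\ \Big|\ A\x-\y=0\Big\}
\end{equation}
and the sparse classification model with features $a_j$ and labels $b_j=\pm1$,
\begin{equation}\label{ex2}
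\min\Big\{\mu\|\x\|_{1/2}^{1/2}+\frac1N\sum_{j=1}^N\log\big(1+\exp(-b_ja_j\tr\y)\big)\ \Big|\ \x-\y=0\Big\},
\end{equation}
where $\mu>0$ and $\|\x\|_q^q=\sum_i|x_i|^q$.

The alternating direction method of multipliers (ADMM) minimizes the augmented Lagrangian
\[
\Lb(\x,\y,\lambda)=f(\x)+g(\y)-\langle\lambda,A\x+B\y-b\rangle+\frac\beta2\|A\x+B\y-b\|^2
\]
one block at a time. Its symmetric version, analyzed for convex problems in \cite{HLWY,HMY}, moves the multiplier after each block. Bai, Liang, Guo and Jing \cite{BLGJ} added extrapolation and relaxation, and called the result TAS-ADM (Algorithm \ref{algo} below). Their main theorem \cite[Theorem 3.2]{BLGJ} says that the stationarity error tends to zero, that the objective values converge, and that one of the first $k$ iterates has squared residuals of size $\mathcal{O}(1/k)$. Thus $\mathcal{O}(\epsilon^{-2})$ iterations suffice to bring the residuals below $\epsilon$.

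The known rates for nonconvex ADMM are of two kinds. Those of the first kind do not use the KL inequality, and they have the order just described. Examples are the bounds of Gon\c{c}alves et al.\ \cite{GMM} for proximal ADMM and of Jia et al.\ \cite{JGCH} for symmetric ADMM. Themelis and Patrinos \cite{TP} found tight parameter ranges for the descent inequality behind such bounds, and $\epsilon^{-2}$ is still the order in recent extensions such as \cite{SDH}. Results of the second kind assume bounded iterates and the KL inequality \cite{BN,HPG,WLWH}. The residuals are then summable, so the smallest squared residual is $o(k^{-2})$; see Josz \cite{Josz} for the gradient method. The constants depend on the instance. Moreover, no amount of differentiability implies the KL inequality: it fails at the origin for $e^{-1/y^2}\sin(1/y)$, and bounded gradient trajectories of $C^\infty$ functions can have infinite length \cite{AMA}. Higher derivatives are known to lower the complexity of methods designed to exploit them, as in \cite{CDHS} for smooth unconstrained problems. Those results do not concern TAS-ADM.

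We determine how the complexity of TAS-ADM, with no change to the algorithm, depends on the smoothness of $g$. Suppose that $f$ is definable (for example semialgebraic), that $g$ has H\"older order $p\ge2$, and that the iterates are bounded. The case $p=2$ is the Lipschitz gradient assumed in (\ref{prob}). Put
\begin{equation}\label{exponent}
d=\min\{m,\ 1+\mathrm{rank}(A)\},\qquad e(d,p)=1+\frac{d-1}{p-1}.
\end{equation}
\begin{itemize}
\item In the whole run, only $\mathcal{O}(\epsilon^{-\min\{2,e(d,p)\}})$ iterations have a residual above $\epsilon$ (Theorem \ref{main}). This improves the exponent of \cite{BLGJ} whenever $p>d$. To our knowledge it is the first such improvement for a nonconvex ADMM on problems that need not satisfy a KL inequality or an error bound.
\item The bound is attained up to a constant factor if $p\ne d$, and up to a logarithmic factor if $p=d$ (Theorem \ref{lower}). Neither definability nor boundedness can be dropped (Remark \ref{needed}).
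\item For $l_q$ penalties with $0<q<1$, the number $d$ can be replaced by a sparsity level, and the constant does not depend on $l,m,n$ (Theorem \ref{sparse}). This gives complexities $\mathcal{O}(\epsilon^{-1})$ for (\ref{ex1}) and $\mathcal{O}(\epsilon^{-1-\delta})$ for (\ref{ex2}) that are free of the dimensions, as the bound $\mathcal{O}(\epsilon^{-2})$ of \cite{BLGJ} is.
\end{itemize}

The idea is as follows. An iteration with residual about $\epsilon$ lowers a merit function by at least a multiple of $\epsilon^2$. The usual proof compares this with the whole range of the merit function. But such an iteration can only occur near an almost critical value of the objective, and these values fill a small part of the range. We measure that part by the method of Yomdin's quantitative Sard theorem \cite{Yomdin}. The lower bound is modeled on Whitney's function that is not constant on an arc of critical points \cite{Whitney}. Unlike the slow examples for steepest descent in \cite{CGT}, it keeps the iterates in a fixed ball.

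\begin{algorithm}\label{algo}
{\rm [TAS-ADM of \cite{BLGJ}]} Take $\x_{-1}=\x_0\in\mathrm{dom}(f)$ and $\y_0,\lambda_0$ with $B\tr\lambda_0=\nabla g(\y_0)$. Choose $\beta>0$, $G\succeq0$ and scalars $\tau,\alpha,\gamma_k$. For $k=0,1,\ldots$ compute
\[
\begin{array}{rcl}
\x_k^{md}&=&\x_k+\gamma_k(\x_k-\x_{k-1}),\\[1mm]
\x_{k+1}&\in&\arg\min_{\x}\big\{\Lb(\x,\y_k,\lambda_k)+\frac12\|\x-\x_k^{md}\|_G^2\big\},\\[1mm]
\lambda_{k+\frac12}&=&\lambda_k-\tau\beta(A\x_{k+1}+B\y_k-b),\\[1mm]
\x_{k+1}^{ad}&=&\alpha A\x_{k+1}+(1-\alpha)(b-B\y_k),\\[1mm]
\y_{k+1}&\in&\arg\min_{\y}\big\{g(\y)-\langle\lambda_{k+\frac12},B\y\rangle+\frac\beta2\|\x_{k+1}^{ad}+B\y-b\|^2\big\},\\[1mm]
\lambda_{k+1}&=&\lambda_{k+\frac12}-\beta(\x_{k+1}^{ad}+B\y_{k+1}-b).
\end{array}
\]
\end{algorithm}
We assume that the subproblems have minimizers, and any of them may be taken. The conditions $\x_k\in\mathrm{dom}(f)$ and $B\tr\lambda_k=\nabla g(\y_k)$ hold automatically for $k\ge1$. So our upper bounds also apply to an arbitrary starting point after the index is shifted by one.

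Section \ref{sec2} collects the geometric tools. Section \ref{sec3} proves convergence and the upper and lower complexity bounds. Section \ref{sec4} treats the sparse models, and Section \ref{sec5} discusses the limits of the results.

\section{Preliminaries}\label{sec2}
Vectors carry the Euclidean norm, and matrices and higher derivatives carry the operator norm. We write $\|\x\|_G^2=\x\tr G\x$ and $\mathcal{B}_R=\{\x\,|\,\|\x\|\le R\}$. The smallest positive eigenvalue of $BB\tr$ is $\sigma_B$, and $B^\dagger$ is the pseudoinverse. The letters $C$ and $c$ denote positive constants that may change from line to line.

\begin{definition}
Let $\varphi(\x)$ be finite. The Fr\'echet subdifferential $\widehat\partial\varphi(\x)$ consists of the vectors $\xi$ with $\varphi(\x')\ge\varphi(\x)+\langle\xi,\x'-\x\rangle+o(\|\x'-\x\|)$. The limiting subdifferential $\partial\varphi(\x)$ consists of the limits of $\xi_i\in\widehat\partial\varphi(\x_i)$ with $(\x_i,\varphi(\x_i))\to(\x,\varphi(\x))$. The set of $\eta$-critical values of $\varphi$ on a set $Z$ is
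\[
\Val(\varphi,Z,\eta)=\{\varphi(\x)\ |\ \x\in Z,\ \|\xi\|\le\eta\textrm{ for some }\xi\in\widehat\partial\varphi(\x)\}.
\]
\end{definition}

\begin{definition}
For real $p\ge2$ put $p_0=\lceil p\rceil-1$. We write $[h]_p\le\Lambda$ on a convex set if $h$ is $p_0$ times differentiable near that set and $\|D^{p_0}h(\x)-D^{p_0}h(\x')\|\le\Lambda\|\x-\x'\|^{p-p_0}$ on it. We say that $h$ has H\"older order $p$ if such a $\Lambda$ exists for every ball.
\end{definition}

``Definable'' refers to a fixed o-minimal structure on the real field \cite{vdD}. Semialgebraic functions are definable in every such structure, and functions built from them with $\exp$ and $\log$ are definable in one \cite{Wilkie}. This covers the $l_0$, $l_q$ and $l_1$ penalties, the rank, and indicator functions of polyhedra. We use three standard facts \cite[Chapters 1, 3, 6, 7]{vdD}.
\begin{itemize}
\item[(T1)] A set described by a first-order formula in definable sets is definable.
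\item[(T2)] A definable family of nonempty sets has a definable selection.
\item[(T3)] For a definable family of maps from subsets of $\R$ to $\R^m$ there is a number $M$ with the following property. The domain of each map splits into at most $M$ points and open intervals, and on each of these intervals the map is $C^1$ with monotone coordinates.
\end{itemize}

The first lemma is a form of the argument by which Kurdyka \cite{Kurdyka} and D'Acunto and Kurdyka \cite{DK} bound the length of gradient trajectories.

\begin{lemma}\label{tame}
Let $f:\R^m\to(-\infty,+\infty]$ be definable. There is $M=M(f,p_0)$ with the following property. Let $P$ be a polynomial of degree at most $p_0$, let $\eta>0$, and let $Z=\{\x\in\mathcal{B}_R\,|\,\|\Pi(\x-\z)\|\le\rho\}$ for some matrix $\Pi\in\R^{m\times m}$, point $\z$ and radii $R,\rho$. Then $\Val(f+P,Z,\eta)$ is covered by $M$ intervals of length $m\eta\,\mathrm{diam}(Z)$.
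\end{lemma}
\noindent{\bf Proof } Regard $\eta,\Pi,\z,R,\rho$ and the coefficients of $P$ as parameters, and put $\varphi=f+P$. By (T1) and (T2), for $t\in\Val(\varphi,Z,\eta)$ we can select a point $\x(t)\in Z$, definably in $t$ and the parameters, such that $\varphi(\x(t))=t$ and some $\xi\in\widehat\partial\varphi(\x(t))$ has $\|\xi\|\le\eta$. Apply (T3), and let $t$ lie in one of the open intervals. Then
\[
u=\varphi(\x(t+u))-\varphi(\x(t))\ge u\langle\xi,\x'(t)\rangle+o(|u|)
\]
for both signs of $u$. Hence $1=\langle\xi,\x'(t)\rangle\le\eta\sum_i|x_i'(t)|$. Each coordinate is monotone, so its total variation is at most $\mathrm{diam}(Z)$. Integrating over the interval gives the bound on its length. $\blacksquare$

\medskip
The number $M$ does not depend on $P$. Following Yomdin \cite{Yomdin}, we can therefore handle a smooth term that is not definable by replacing it locally with Taylor polynomials.

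\begin{lemma}\label{sard}
Let $f:\R^m\to(-\infty,+\infty]$ be definable and let $[h]_p\le\Lambda$ on $\mathcal{B}_R$. Suppose $h=h\circ\Pi_0$ for an orthogonal projection $\Pi_0$, and put $d=\min\{m,1+\mathrm{rank}(\Pi_0)\}$. There is $K=K(f,p,R,\Lambda)$ such that, for $0<\eta\le1$, the set $\Val(f+h,\mathcal{B}_R,\eta)$ is covered by at most $K\eta^{-e(d,p)}$ intervals of length $\eta^2$. If $\Lambda=0$, then $K\eta^{-1}$ intervals suffice.
\end{lemma}
\noindent{\bf Proof } Put $\rho=\eta^{1/(p-1)}$, so that $\eta\le\rho\le1$. Let $\Pi=I$ if $d=m$, and $\Pi=\Pi_0$ otherwise. The ball $\Pi\mathcal{B}_R\subset\mathcal{B}_R$ contains a $\rho$-net of at most $(1+2R/\rho)^{\mathrm{rank}(\Pi)}$ points $\z$. The corresponding sets $Z$ of Lemma \ref{tame} cover $\mathcal{B}_R$.

Let $P$ be the Taylor polynomial of $h$ of degree $p_0$ at $\z$. Since $h=h\circ\Pi$, also $P=P\circ\Pi$. Taylor's formula between $\z$ and $\Pi\x$ gives, for $\x\in Z$,
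\[
|h(\x)-P(\x)|\le\Lambda\rho^p=\Lambda\eta\rho,\qquad \|\nabla h(\x)-\nabla P(\x)\|\le\Lambda\rho^{p-1}=\Lambda\eta.
\]
Thus $\Val(f+h,Z,\eta)$ lies within distance $\Lambda\eta\rho$ of $\Val(f+P,Z,(1+\Lambda)\eta)$. By Lemma \ref{tame} it is covered by $M$ intervals of length $C\eta(\mathrm{diam}(Z)+\rho)$. As $\rho\ge\eta$, it is covered by $C(\mathrm{diam}(Z)+\rho)/\eta$ intervals of length $\eta^2$.

If $d=m$, there are at most $C\rho^{-d}$ sets $Z$, of diameter at most $2\rho$. Otherwise there are at most $C\rho^{1-d}$, of diameter at most $2R$. In both cases the total number of intervals is at most $C\rho^{1-d}/\eta=C\eta^{-e(d,p)}$. If $\Lambda=0$, then $h$ is a polynomial on $\mathcal{B}_R$ and we apply Lemma \ref{tame} once, with $Z=\mathcal{B}_R$. $\blacksquare$

\medskip
The last two lemmas are needed only for the lower bound. The first is Whitney's extension theorem.

\begin{lemma}\label{ext}{\rm\cite[Chapter VI, Theorem 4]{Stein}}
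Let $\varphi$ be smooth near a closed set $U\subset\R^d$, and let $P_{\z}$ be its Taylor polynomial of degree $p_0$ at $\z$. Suppose that
\[
|\partial^\iota\varphi(\z)|\le H,\qquad|\partial^\iota(\varphi-P_{\z})(\z')|\le H\|\z-\z'\|^{p-|\iota|}
\]
for all $\z,\z'\in U$ and all multi-indices with $|\iota|\le p_0$. Then some function on $\R^d$ agrees with $\varphi$ on $U$ up to order $p_0$, and has $[\,\cdot\,]_p$ and all derivatives of orders $0,\ldots,p_0$ bounded by $C(d,p)H$.
\end{lemma}

\begin{lemma}\label{curve}
Let $d,J\ge1$ be integers, let $p\ge2$, and put $D_J=3^J\sum_{j=0}^{J-1}3^{j(d/p-1)}$. The cube $[0,2D_J]^d$ contains a self-avoiding path made of edges of the integer lattice, of length at least $3^{Jd}-1$, with the following property. Two points of the path at Euclidean distance $\delta$ are at distance at most $C(1+\delta)^p$ along the path, where $C=C(d,p)$.
\end{lemma}
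\noindent{\bf Proof } A \emph{$j$-cube} is a class of points $\mathbf{u}\in\{0,\ldots,3^J-1\}^d$ with the same value of $\lfloor\mathbf{u}/3^j\rfloor$. Peano's construction (see \cite{Milne}) orders all the points so that successive points are at distance one and every $j$-cube is a block of successive points. Join the points in this order. Then open gaps between the cubes by applying to each coordinate the increasing map
\[
\psi(u)=\sum_{j=0}^{J-1}W_j\lfloor u/3^j\rfloor,\qquad W_j=\lceil3^{jd/p}\rceil,
\]
extended linearly between integers. Each edge becomes a straight segment. The result is a self-avoiding lattice path in $[0,2D_J]^d$ of length at least $3^{Jd}-1$.

The length of a segment is the sum of those $W_i$ for which the edge joins different $i$-cubes. Inside a $j$-cube, fewer than $3^{(j-i)d}$ edges do so. The arc belonging to a $j$-cube therefore has length at most
\begin{equation}\label{arc}
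\sum_{i<j}3^{(j-i)d}W_i\le C3^{jd}.
\end{equation}

Take two points of the path at distance $\delta$, and a segment containing each. Let $j$ be the least index below $J$ with $W_j>\delta$, or $j=J$ if there is none. Then $3^{jd}\le3^d(1+\delta)^p$. If $j=J$, then (\ref{arc}) finishes the proof, so let $j<J$.

On each axis, a segment projects to a point $\psi(u)$ or to an interval $[\psi(u),\psi(u+1)]$ with $u$ an integer. The distance between two such projections is attained at endpoints, and each segment is the product of its projections. So our two segments have endpoints that differ by at most $\delta<W_j$ in every coordinate. These endpoints come from the same $j$-cube $Q$.

Let $Q'$ be the $(j+1)$-cube containing $Q$. The block $Q$ cannot contain both the first and the last point of $Q'$. Hence at most one edge with an endpoint in $Q$ leaves $Q'$. Both given points thus lie on the union of the arc of $Q'$ and at most one straight segment attached to it. By (\ref{arc}), their distance along the path is at most $\delta+C3^{jd}$. $\blacksquare$

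\section{Theoretical Results}\label{sec3}
Write $w_k=(\x_k,\y_k,\lambda_k)$ and $\triangle\x_k=\x_k-\x_{k-1}$, and define $\triangle\y_k$ and $\triangle\lambda_k$ likewise. For $k\ge1$ we combine the residuals of \cite{BLGJ} into one number $r_k\ge0$, and we count the iterations where it is large:
\[
r_k^2=\|\triangle\x_k\|_G^2+\|\triangle\x_{k-1}\|_G^2+\|\triangle\y_k\|^2+\|\triangle\lambda_k\|^2,\qquad
\mathcal{N}(\epsilon)=\#\{k\ge1\,|\,r_k>\epsilon\}.
\]
We also put
\[
s=\tau+\alpha,\qquad\kappa=\frac{L_g}{\beta\sigma_B},\qquad Y(\x)=B^\dagger(b-A\x),\qquad h=g\circ Y,\qquad F=f+h.
\]
The assumptions are the following.
\begin{itemize}
\item (\textbf{A1}) $B$ has full column rank and $\mathrm{Im}(B)\supset\{b\}\cup\mathrm{Im}(A)$.
\item (\textbf{A2}) $0<s<2$, $\ \beta>\dfrac{2L_g}{(2-s)\sigma_B}$, and $0\le\gamma_k\le\bar\gamma<\frac12$ for all $k$.
\item (\textbf{A3}) $\underline{F}=\inf F>-\infty$.
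\item (\textbf{A4}) $f$ is definable, $\x_k\in\mathcal{B}_R$ for all $k\ge1$, and $[h]_p\le\Lambda$ on $\mathcal{B}_R$ for some $p\ge2$.
\end{itemize}
Under (A1), $Y(\x)$ is the only $\y$ for which $(\x,\y)$ is feasible, so (\ref{prob}) is the problem of minimizing $F$. A bound $\Lambda$ exists whenever $g$ has H\"older order $p$. A radius $R$ exists whenever $F$ has bounded sublevel sets, by (\ref{descent}) and (\ref{sandwich}) below. Both (\ref{ex1}) and (\ref{ex2}) satisfy (A1), (A3) and, for parameters as in (A2), also (A4) for every $p$.

In \cite{BLGJ} the parameters satisfy $0<s<1$ and $\beta>L_g/(\sqrt{1-s}\,\sigma_B)$. This implies our bound on $\beta$, since $\sqrt{1-s}\le1-s/2$. That paper also assumes
\begin{equation}\label{oldA3}
\underline{L}=\inf_{\x,\y}\Big\{f(\x)+g(\y)-\frac1{2L_g}\|\nabla g(\y)\|^2\Big\}>-\infty,
\end{equation}
which implies (A3). Full column rank and the uniform bound $\bar\gamma$ are not listed there, but the proof of \cite[Lemma 3.3]{BLGJ} needs both. It uses $\|B\y\|^2\ge\sigma_B\|\y\|^2$, and it treats $1-2\gamma_k$ as a positive constant.

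\begin{lemma}\label{ident}
Under (A1), for all $k\ge1$,
\[
B\tr\lambda_k=\nabla g(\y_k),\qquad B\triangle\y_k+\tfrac1\beta\triangle\lambda_k=-s(A\x_k+B\y_{k-1}-b),\qquad\|\triangle\lambda_k\|\le\kappa\beta\|B\triangle\y_k\|.
\]
\end{lemma}
\noindent{\bf Proof } As in \cite{BLGJ}, the first identity is the optimality condition of the $\y$-subproblem, and the second is the sum of the two multiplier updates. The second shows that $\triangle\lambda_k\in\mathrm{Im}(B)$. Hence
\[
\sqrt{\sigma_B}\,\|\triangle\lambda_k\|\le\|B\tr\triangle\lambda_k\|\le L_g\|\triangle\y_k\|\le L_g\|B\triangle\y_k\|/\sqrt{\sigma_B}.\qquad\blacksquare
\]

The next lemma contains everything we need about one iteration. The penalty threshold in (A2) is the one that Themelis and Patrinos \cite{TP} obtained without proximal term and extrapolation.

\begin{lemma}\label{key}
Assume (A1) and (A2), and let $\tL_k=\Lb(w_k)+\frac14\|\triangle\x_k\|_G^2$. There are $\zeta_1>0$ and $\zeta_2\ge1$, depending only on $\beta,s,\bar\gamma,L_g,\sigma_B$ and upper bounds for $\|A\|,\|B\|,\|G\|$, and vectors $\xi_k\in\widehat\partial F(\x_k)$, such that for all $k\ge1$
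\begin{align}
&\tL_{k-1}-\tL_k\ge\zeta_1r_k^2,\label{descent}\\
&F(\x_k)\le\Lb(w_k)\le\tL_k\le F(\x_k)+\zeta_2r_k^2,\label{sandwich}\\
&\max\big\{\|\xi_k\|,\ \|A\x_k+B\y_k-b\|,\ \mathrm{dist}(0,\partial\Lb(w_k))\big\}\le\zeta_2r_k.\label{error}
\end{align}
\end{lemma}
\noindent{\bf Proof } Put $\mathbf{a}=B\triangle\y_k$, $\mathbf{e}=\triangle\lambda_k/\beta$ and $\mathbf{u}=A\x_k+B\y_{k-1}-b$. By Lemma \ref{ident}, $\mathbf{u}=-(\mathbf{a}+\mathbf{e})/s$ and $\|\mathbf{e}\|\le\kappa\|\mathbf{a}\|$. By (A2), $\kappa<1-s/2$.

(\textbf{Step 1}) Comparing $\x_k$ with $\x_{k-1}$ in the $\x$-subproblem gives
\begin{align*}
\Lb(w_{k-1})-\Lb(\x_k,\y_{k-1},\lambda_{k-1})&\ge\tfrac12\|\triangle\x_k\|_G^2-\gamma_{k-1}\langle\triangle\x_k,G\triangle\x_{k-1}\rangle\\
&\ge\tfrac{1-\bar\gamma}2\|\triangle\x_k\|_G^2-\tfrac{\bar\gamma}2\|\triangle\x_{k-1}\|_G^2.
\end{align*}
Expanding $\Lb$ and using $B\tr\lambda_k=\nabla g(\y_k)$, we find
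\begin{align*}
\Lb(w_k)-\Lb(\x_k,\y_{k-1},\lambda_{k-1})
&=g(\y_k)-g(\y_{k-1})-\langle\nabla g(\y_k),\triangle\y_k\rangle+\beta\langle\mathbf{u},\mathbf{a}-\mathbf{e}\rangle+\tfrac\beta2\|\mathbf{a}\|^2\\
&\le\beta\Big(\frac\kappa2-\frac{1-\kappa^2}s+\frac12\Big)\|\mathbf{a}\|^2.
\end{align*}
Together these yield
\[
\tL_{k-1}-\tL_k\ge\frac{1-2\bar\gamma}4\big(\|\triangle\x_k\|_G^2+\|\triangle\x_{k-1}\|_G^2\big)+\frac{\beta(1+\kappa)(2-s-2\kappa)}{2s}\|\mathbf{a}\|^2.
\]
Both coefficients are positive, and $\|\triangle\y_k\|^2+\|\triangle\lambda_k\|^2\le(\sigma_B^{-1}+\kappa^2\beta^2)\|\mathbf{a}\|^2$. This proves (\ref{descent}).

(\textbf{Step 2}) Let $\mathbf{q}=A\x_k+B\y_k-b=\mathbf{u}+\mathbf{a}$. Then $\|\mathbf{q}\|\le Cr_k$ and $\mathbf{q}=B(\y_k-Y(\x_k))$. Hence
\[
\Lb(w_k)=f(\x_k)+g(\y_k)+\langle\nabla g(\y_k),Y(\x_k)-\y_k\rangle+\tfrac\beta2\|\mathbf{q}\|^2.
\]
Since $\nabla g$ is $L_g$-Lipschitz, $\Lb(w_k)-F(\x_k)$ lies between $\frac{(1-\kappa)\beta}2\|\mathbf{q}\|^2$ and $\frac{(1+\kappa)\beta}2\|\mathbf{q}\|^2$. This proves (\ref{sandwich}).

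(\textbf{Step 3}) Put $v_k=A\tr\lambda_{k-1}-\beta A\tr\mathbf{u}-G(\triangle\x_k-\gamma_{k-1}\triangle\x_{k-1})$, so that $\|v_k-A\tr\lambda_k\|\le Cr_k$. The minimality of $\x_k$ means that
\begin{equation}\label{prox}
f(\x)\ge f(\x_k)+\langle v_k,\x-\x_k\rangle-\tfrac12\|\x-\x_k\|^2_{G+\beta A\tr A}\quad\textrm{for all }\x.
\end{equation}
So $v_k\in\widehat\partial f(\x_k)$. The vector $(v_k-A\tr\lambda_k+\beta A\tr\mathbf{q},\ \beta B\tr\mathbf{q},\ -\mathbf{q})$ then belongs to $\partial\Lb(w_k)$ and has norm at most $Cr_k$. By (A1), $BB^\dagger A=A$, and so $A\tr\lambda_k=(B^\dagger A)\tr\nabla g(\y_k)$. Therefore
\[
\xi_k:=v_k+\nabla h(\x_k)=v_k-A\tr\lambda_k+(B^\dagger A)\tr\big(\nabla g(\y_k)-\nabla g(Y(\x_k))\big)
\]
belongs to $\widehat\partial F(\x_k)$ and has norm at most $Cr_k$. This proves (\ref{error}). $\blacksquare$

\medskip
We first recover the conclusions of \cite[Theorem 3.2]{BLGJ} on the larger parameter range. This step is routine.

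\begin{theorem}\label{basic}
Assume (A1)--(A3) and put $C_0=\tL_0-\underline{F}$. Then:
\begin{itemize}
\item $\sum_kr_k^2\le C_0/\zeta_1$. Hence $\mathcal{N}(\epsilon)\le C_0/(\zeta_1\epsilon^2)$ and $\mathrm{dist}(0,\partial\Lb(w_k))\to0$.
\item Every cluster point $(\x_*,\y_*,\lambda_*)$ of $\{w_k\}$ satisfies $A\tr\lambda_*\in\partial f(\x_*)$, $B\tr\lambda_*=\nabla g(\y_*)$ and $A\x_*+B\y_*=b$.
\item $F(\x_k)$ and $\Lb(w_k)$ converge to the same limit. So does $f(\x_k)+g(\y_k)$ if $\{\x_k\}$ is bounded or if (\ref{oldA3}) holds.
\end{itemize}
\end{theorem}
\noindent{\bf Proof } By Lemma \ref{key}, $\tL_k$ is nonincreasing and at least $\underline{F}$. Summing (\ref{descent}) and using (\ref{sandwich}) and (\ref{error}) gives the first item and the convergence of $F(\x_k)$ and $\Lb(w_k)$.

Along a convergent subsequence, $v_k\to A\tr\lambda_*$. Inequality (\ref{prox}) with $\x=\x_*$ and lower semicontinuity give $f(\x_k)\to f(\x_*)$. So $A\tr\lambda_*\in\partial f(\x_*)$. The other two conditions follow from Lemma \ref{ident} and (\ref{error}).

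Since $\y_k-Y(\x_k)\to0$, the last claim follows once $\nabla g(\y_k)$ is bounded. This is clear if $\{\x_k\}$ is bounded. Under (\ref{oldA3}), the formula in Step 2 gives
\[
\tL_0\ge\Lb(w_k)\ge f(\x_k)+g(\y_k)-\frac{\|\nabla g(\y_k)\|^2}{2\beta\sigma_B}\ge\underline{L}+\frac{1-\kappa}{2L_g}\|\nabla g(\y_k)\|^2.\qquad\blacksquare
\]

The following lemma converts a bound on almost critical values into a bound on iterations.

\begin{lemma}\label{count}
Assume (A1)--(A3) and let $e\ge1$. Suppose that for each $\eta\in(0,1]$ the set $\{F(\x_k)\,|\,k\ge1,\ \|\xi_k\|\le\eta\}$ is covered by at most $K\eta^{-e}$ intervals of length $\eta^2$. Then for all $\epsilon>0$
\[
\mathcal{N}(\epsilon)\le\frac{\zeta_2^2C_0}{\zeta_1}+2\Big(1+\frac{8\zeta_2^2}{\zeta_1}\Big)K\epsilon^{-e}.
\]
\end{lemma}
\noindent{\bf Proof } By Theorem \ref{basic}, at most $\zeta_2^2C_0/\zeta_1$ indices have $\zeta_2r_k>1$. For $\eta=1,\frac12,\frac14,\ldots$ let $I_\eta=\{k\,|\,\eta/2<\zeta_2r_k\le\eta\}$.

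If $k\in I_\eta$, then $\|\xi_k\|\le\eta$ by (\ref{error}), and $0\le\tL_k-F(\x_k)\le\eta^2$ by (\ref{sandwich}). So the numbers $\tL_k$ with $k\in I_\eta$ lie in at most $K\eta^{-e}$ intervals of length $2\eta^2$. If $j<k$ both belong to $I_\eta$, then (\ref{descent}) gives
\[
\tL_j-\tL_k\ge\tL_{k-1}-\tL_k>\frac{\zeta_1\eta^2}{4\zeta_2^2}.
\]
Hence $\#I_\eta\le(1+8\zeta_2^2/\zeta_1)K\eta^{-e}$. An index with $r_k>\epsilon$ can belong to $I_\eta$ only if $\eta>\epsilon$. The sum of $\eta^{-e}$ over these $\eta$ is at most $2\epsilon^{-e}$. $\blacksquare$

\medskip
We can now state the main result.

\begin{theorem}\label{main}
Let $\{w_k\}$ be generated by Algorithm \ref{algo} under (A1)--(A4). With the notation (\ref{exponent}), put $e=\min\{2,e(d,p)\}$ if $\Lambda>0$, and $e=1$ if $\Lambda=0$. There is a constant $C$, depending only on $f,p,R,\Lambda,C_0,\zeta_1,\zeta_2$, such that:
\begin{itemize}
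\item $\mathcal{N}(\epsilon)\le C\epsilon^{-e}$ for $0<\epsilon\le1$. Consequently $\sum_kr_k^t<\infty$ for every $t>e$.
\item For every $k\ge1$, at least half of the indices $j\in\{1,\ldots,k\}$ satisfy
\begin{equation}\label{rate}
\|\triangle\x_j\|_G^2+\|\triangle\y_j\|^2+\|\triangle\lambda_j\|^2+\mathrm{dist}(0,\partial\Lb(w_j))^2\le\frac{C}{k^{2/e}}.
\end{equation}
\end{itemize}
For $\Lambda>0$ the exponent in (\ref{rate}) is $\max\{1,\frac{2(p-1)}{p+d-2}\}$. If $g$ is $C^\infty$, then for every $\delta>0$ the right side can be replaced by $C_\delta k^{-2+\delta}$, and $\sum_kr_k^{1+\delta}<\infty$.
\end{theorem}
\noindent{\bf Proof } Let $\Pi_0$ be the orthogonal projection onto $\ker(A)^\perp$. Then $h=h\circ\Pi_0$ and $\mathrm{rank}(\Pi_0)=\mathrm{rank}(A)$. If $\|\xi_k\|\le\eta$, then $F(\x_k)\in\Val(F,\mathcal{B}_R,\eta)$. Lemmas \ref{sard} and \ref{count} thus give $\mathcal{N}(\epsilon)\le C\epsilon^{-e(d,p)}$, and $\mathcal{N}(\epsilon)\le C\epsilon^{-1}$ if $\Lambda=0$. Theorem \ref{basic} gives $\mathcal{N}(\epsilon)\le C\epsilon^{-2}$. The residuals in $(2^{-i-1},2^{-i}]$ contribute at most $C2^{-i(t-e)}$ to $\sum_kr_k^t$, and only finitely many residuals exceed $1$. This proves the first item.

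Let $C_1$ be the constant just found. If $k\ge2C_1$, take $\epsilon=(2C_1/k)^{1/e}$. Then at most $k/2$ indices have $r_j>\epsilon$. If $k<2C_1$, use $r_j^2\le C_0/\zeta_1$. In both cases (\ref{rate}) follows from (\ref{error}).

Finally, a $C^\infty$ function $g$ satisfies (A4) for every $p$, and $e(d,p)\to1$ as $p\to\infty$. $\blacksquare$

\medskip
The next theorem shows that the exponent cannot be lowered. All quantities that enter the constant of Theorem \ref{main} stay bounded in it as $\epsilon\to0$.

\begin{theorem}\label{lower}
Fix an integer $d\ge1$ and a real $p\ge2$. Let $l=m=n=d$, $f=0$, $A=I$, $B=-I$ and $b=0$. Fix $G\succeq0$, $L_g>0$ and any parameters satisfying (A2). There is $c>0$ such that for every sufficiently small $\epsilon>0$ one can find $g$ and $w_0$ with the following properties.
\begin{itemize}
\item $\nabla g$ is $L_g$-Lipschitz, (\ref{oldA3}) holds, and (A1)--(A4) hold with $R=4\sqrt d$, $\Lambda=1$ and $C_0\le1$.
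\item $r_k>\epsilon$ and $\|\nabla F(\x_k)\|>\epsilon$ whenever
\[
1\le k\le c\cdot\left\{\begin{array}{ll}
\epsilon^{-e(d,p)}&\textrm{if }p>d,\\
\epsilon^{-2}\log^{-d}(1/\epsilon)&\textrm{if }p=d,\\
\epsilon^{-2}&\textrm{if }p<d.
\end{array}\right.
\]
\end{itemize}
\end{theorem}
\noindent{\bf Proof } Here $F=g$. We build a long, gently sloping valley and show that the iterates cannot climb out of it. Let $\zeta_1,\zeta_2$ be the constants of Lemma \ref{key} for the given $L_g$. We use a large integer $J$ and a small number $\omega>0$. The constants $C$ in Steps 1--3 depend on neither.

(\textbf{Step 1}) \emph{The function.} Round every corner of the path in Lemma \ref{curve}, within distance $1/4$ of the corner, using congruent copies of one $C^\infty$ arc. We obtain an embedded $C^\infty$ curve $\Gamma:[0,T]\to\R^d$, parametrized by length, with
\begin{equation}\label{sep}
T\ge3^{Jd}/C,\qquad|t-t'|\le C\big(1+\|\Gamma(t)-\Gamma(t')\|\big)^p.
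\end{equation}
In particular $T\le CD_J^p$. For $i=1,2,3$ define the tubes
\[
U_i=\{\Gamma(t)+\mathbf{n}\ |\ 4-i\le t\le T-4+i,\ \ \mathbf{n}\perp\Gamma'(t),\ \ \|\mathbf{n}\|\le i\delta_0\}.
\]
Up to translation, the curve has only finitely many possible shapes within distance $2$ of a lattice point. So we can fix $\delta_0\in(0,1/4)$, independent of $J$, with these properties:
\begin{itemize}
\item $t$ and $\mathbf{n}$ are smooth functions of the point $\z$ near $U_3$, and their derivatives of orders $1,\ldots,p_0+1$ are bounded by $C$;
\item $\frac12\le\|\nabla t\|\le2$ on $U_3$;
\item the closed $\delta_0$-neighborhood of $U_i$ lies in $U_{i+1}$ for $i=1,2$.
\end{itemize}
Put $\nu=\|\mathbf{n}\|$ and
\[
\phi=-t+K_0\nu^2,\qquad K_0=\frac{8\zeta_2^2}{\zeta_1\delta_0}.
\]
The vector $\nabla t$ is parallel to $\Gamma'(t)$, and $\nabla(\nu^2)=2\mathbf{n}$ is orthogonal to it. Hence
\begin{equation}\label{slope}
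\max\{\tfrac12,\ 2K_0\nu\}\le\|\nabla\phi\|\le C\quad\textrm{on }U_3.
\end{equation}

Let $\z,\z'\in U_2$ and $\delta=\|\z-\z'\|$, and let $P_{\z}$ be the Taylor polynomial of $\phi$ of degree $p_0$. We claim that $|\partial^\iota(\phi-P_{\z})(\z')|\le C\delta^{p-|\iota|}$ for $|\iota|\le p_0$. If $\delta\le\delta_0$, this is Taylor's formula in $U_3$. If $\delta>\delta_0$, then $|\phi(\z)-\phi(\z')|\le C\delta^p$ by (\ref{sep}). Every other term is a bounded derivative of $\phi$ times a factor of size at most $C\delta^{p_0-|\iota|}$, so the claim holds again.

Put $\rho=1/D_J$. The function $\rho^p\phi(\cdot/\rho)$ satisfies the same remainder bounds on $\rho U_2\subset[-1,3]^d$. Its derivatives of orders $0,\ldots,p_0$ are bounded there by $C$, because $\rho\le1$ and $\rho^pT\le C$. Extend it by Lemma \ref{ext}. Multiply the extension by $\omega$ and by a fixed smooth cutoff that equals $1$ near $[-1,3]^d$ and vanishes outside $[-2,4]^d$. Call the result $g$. With $\eta=\omega\rho^{p-1}$ we have
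\begin{equation}\label{valley}
F(\rho\z)=\eta\rho\,\phi(\z),\qquad\nabla F(\rho\z)=\eta\nabla\phi(\z)\quad(\z\in U_2),\qquad\eta\le\omega\rho.
\end{equation}
The quantities $|g|$, $\|\nabla g\|$, $[g]_2$ and $[g]_p$ are at most $C\omega$ on $\R^d$.

Start from $\x_0=\y_0=\rho\Gamma(4)$ and $\lambda_0=-\nabla g(\y_0)$. For small $\omega$, Lemma \ref{key} applies and gives
\begin{equation}\label{level}
F(\x_k)\le\tL_0=F(\x_0)=-4\eta\rho<0.
\end{equation}
So all $\x_k$ lie in $[-2,4]^d$, and the first item holds.

(\textbf{Step 2}) \emph{The steps are short.} Put $\z_j=\x_j/\rho$, and let $k$ be the first index with $\z_k\notin U_1$. It exists because $\nabla F(\x_j)\to0$, while (\ref{slope}) holds on $U_1$. Set $r_0=0$. We have $\triangle\x_j=\triangle\y_j+(\x_j-\y_j)-(\x_{j-1}-\y_{j-1})$, so (\ref{error}) gives
\begin{equation}\label{step}
\|\triangle\x_j\|\le2\zeta_2(r_j+r_{j-1}).
\end{equation}
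Let $1\le j\le k$. Then $\|\nabla F(\x_{j-1})\|\le C\eta$. For small $\omega$, (\ref{step}) and Young's inequality yield
\[
F(\x_{j-1})-F(\x_j)\le C\eta\|\triangle\x_j\|+C\omega\|\triangle\x_j\|^2\le\tfrac{\zeta_1}4(r_j^2+r_{j-1}^2)+C\eta^2.
\]
Define $V_j=\tL_j-F(\x_j)+\frac{\zeta_1}4r_j^2$, so that $V_0=0$. By (\ref{descent}) and (\ref{sandwich}),
\[
V_j\le V_{j-1}-\tfrac{\zeta_1}2r_j^2+C\eta^2,\qquad\tfrac{\zeta_1}4r_j^2\le V_j\le\big(\zeta_2+\tfrac{\zeta_1}4\big)r_j^2.
\]
Thus either $V_j\le V_{j-1}$, or $r_j^2\le C\eta^2$ and hence $V_j\le C\eta^2$. By induction $V_j\le C\eta^2$ with one constant for all $j\le k$. It follows that
\begin{equation}\label{short}
r_j\le C\eta,\qquad\|\z_j-\z_{j-1}\|\le C\eta/\rho\le C\omega\qquad(1\le j\le k).
\end{equation}
For small $\omega$, all the segments $[\z_{j-1},\z_j]$ with $j\le k$ lie in $U_2$.

(\textbf{Step 3}) \emph{The exit is at the far end.} By (\ref{valley}) and (\ref{level}), $t(\z_k)\ge4$. Suppose that $\nu(\z_k)>\delta_0$. Let $i<k$ be the last index with $\nu(\z_i)\le\delta_0/2$, and put $\Sigma=\sum_{j=i+1}^kr_j$. For $i<j\le k$, (\ref{error}), (\ref{slope}) and (\ref{valley}) give $\zeta_2r_j\ge K_0\delta_0\eta$, that is, $\zeta_1r_j\ge8\zeta_2\eta$. So (\ref{descent}) and (\ref{sandwich}) imply
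\[
F(\x_i)-F(\x_k)\ge\tL_i-\tL_k-\zeta_2r_i^2\ge8\zeta_2\eta\Sigma-\zeta_2r_i^2.
\]
On the other hand, (\ref{valley}), (\ref{step}) and $\|\nabla t\|\le2$ imply
\[
F(\x_i)-F(\x_k)\le2\eta\sum_{j=i+1}^k\|\triangle\x_j\|-\tfrac34K_0\delta_0^2\eta\rho
\le8\zeta_2\eta\Sigma+4\zeta_2\eta r_i-\tfrac34K_0\delta_0^2\eta\rho.
\]
The terms with $\Sigma$ cancel. By (\ref{short}) we get $\frac34K_0\delta_0^2\eta\rho\le C\eta^2\le C\omega\eta\rho$, which is false for small $\omega$. Hence $\nu(\z_k)\le\delta_0$. Since $\z_k\notin U_1$, we conclude that $t(\z_k)>T-3$.

(\textbf{Step 4}) \emph{The count.} Fix $\omega$ small enough for Steps 1--3. By (\ref{short}), $T-7\le Ck\eta/\rho$. So for large $J$,
\[
k\ge c\,3^{Jd}D_J^{p-2}.
\]
For $1\le j\le k$ we have $\zeta_2r_j\ge\|\nabla F(\x_j)\|\ge\eta/2$. Choose the largest $J$ with $\eta=\omega D_J^{1-p}>2\zeta_2\epsilon$. Since $D_{J+1}/D_J$ is bounded, $D_J$ is comparable to $\epsilon^{-1/(p-1)}$. By the definition of $D_J$, the number $3^{Jd}$ is comparable to $D_J^d$ if $p>d$, to $(D_J/\log D_J)^d$ if $p=d$, and to $D_J^p$ if $p<d$. Substituting gives the three bounds. $\blacksquare$

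\begin{remark}\label{needed}
{\rm Theorem \ref{lower} shows that $p>d$ is necessary for an exponent better than that of \cite{BLGJ}. The other two parts of (A4) are needed as well.

(a) Steps 2--4 use only $F$ and Lemma \ref{key}. Take the function built for $p=2$ and $d=3$ as $f$, and take $g=0$. Then $c\epsilon^{-2}$ iterations are required, although $g$ is a polynomial. So no better bound holds uniformly over all $f$, even over bounded $f$ with a common Lipschitz constant for $\nabla f$.

(b) In the setting of Theorem \ref{lower}, let $d=1$, $\x_0=\y_0=0$ and $g'(y)=-\omega(1+y^2)^{-(1+\delta)/2}$ with $\delta>0$ and $\omega$ small. Then $g$ and all its derivatives are bounded. By (\ref{step}), Theorem \ref{basic} and the Cauchy-Schwarz inequality, $|\x_k|\le C\sqrt k$. So (\ref{error}) gives $r_k^2\ge ck^{-1-\delta}$ for all $k\ge1$. Here $g'(\x_k)\to0$ forces $|\x_k|\to\infty$. In particular, boundedness does not follow from the assumptions of \cite{BLGJ}, although the proof of Theorem 3.1 there asserts it.}
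\end{remark}

\section{Applications in Signal Processing}\label{sec4}
In signal processing $m$ is large, and the constant of Theorem \ref{main} depends on $m$ through $f$. For the penalty in (\ref{ex1}) and (\ref{ex2}) this dependence can be removed. We use two known properties of $l_q$ minimization. Nonzero entries are bounded away from zero \cite{CXY}, and therefore a descent method changes the support only finitely often \cite{ZLX}.

\begin{theorem}\label{sparse}
Let $f=\mu\|\cdot\|_q^q$ with $0<q<1$, let $g\ge0$, and assume (A1) and (A2). Suppose $G\succeq\sigma_0I$ with $\sigma_0>0$, and $G+\beta A\tr A\preceq\sigma I$. For a positive number $E\ge\tL_0$ put
\[
\vartheta=\Big(\frac{\mu q(1-q)}\sigma\Big)^{\frac1{2-q}},\qquad S=\Big\lceil\frac E{\mu\vartheta^q}\Big\rceil,\qquad R=\Big(\frac E\mu\Big)^{1/q}.
\]
If $[h]_p\le\Lambda$ on $\mathcal{B}_R$, then the two items of Theorem \ref{main} hold with $d$ replaced by $S$. The constant depends only on $q,\mu,\sigma_0,\sigma,E,p,\Lambda,\zeta_1,\zeta_2$, and not on $l$, $m$ or $n$.
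\end{theorem}
\noindent{\bf Proof } Since $F\ge0$, (A3) holds and $C_0\le E$. Let $k\ge1$. The point $\x_k$ minimizes $f$ plus a quadratic whose Hessian is at most $\sigma I$. If $x$ is a nonzero entry of $\x_k$, the second derivative in that coordinate is nonnegative. Thus $\mu q(1-q)|x|^{q-2}\le\sigma$, that is, $|x|\ge\vartheta$.

By Lemma \ref{key}, $\mu\|\x_k\|_q^q\le F(\x_k)\le E$. So $\x_k$ has at most $S$ nonzero entries, and $\|\x_k\|\le\|\x_k\|_q\le R$. If $k\ge2$ and the supports of $\x_k$ and $\x_{k-1}$ differ, then $r_k^2\ge\sigma_0\vartheta^2$. By Theorem \ref{basic}, at most $1+E/(\zeta_1\sigma_0\vartheta^2)$ different supports occur for $k\ge1$.

Fix a nonempty one, $\mathcal{I}$, and restrict $F$ to the coordinate subspace $\R^{\mathcal{I}}$. The restriction is the sum of $\mu\|\cdot\|_q^q$ in at most $S$ variables and a function with $[\,\cdot\,]_p\le\Lambda$ on the ball of radius $R$. If $\x_k$ has support $\mathcal{I}$, the projection of $\xi_k$ onto $\R^{\mathcal{I}}$ is a Fr\'echet subgradient of the restriction at $\x_k$. Apply Lemma \ref{sard} on $\R^{\mathcal{I}}$, with $\Pi_0$ the identity. It covers the values $F(\x_k)$ with support $\mathcal{I}$ and $\|\xi_k\|\le\eta$ by at most $K\eta^{-e(S,p)}$ intervals of length $\eta^2$, or by $K\eta^{-1}$ if $\Lambda=0$. Here $K$ depends only on $q,\mu,S,p,R,\Lambda$.

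The empty support contributes the single value $F(0)$. Summing over the supports verifies the hypothesis of Lemma \ref{count}, and the proof ends as for Theorem \ref{main}. $\blacksquare$

\medskip
The choice $G=\sigma I-\beta A\tr A$ with $\sigma>\beta\|A\|^2$, which is used in \cite{BLGJ}, satisfies the conditions on $G$. Start from $\x_0=\y_0=0$ and $\lambda_0=-\nabla g(0)$.
\begin{itemize}
\item For problem (\ref{ex1}), $h$ is quadratic, so $[h]_3=0$. Also $\tL_0=\frac12\|\mathbf{c}\|^2$. Hence (\ref{rate}) holds with right side $Ck^{-2}$. The constant depends only on $\mu$, $\|A\|$, $\|\mathbf{c}\|$ and the scalar parameters of the algorithm. No restricted isometry or nondegeneracy condition is needed.
\item For problem (\ref{ex2}), $h=g$ and $\tL_0=\log2$. Each derivative of $u\mapsto\log(1+e^{-u})$ of positive order is bounded, so $[h]_p\le C(p)\max_j\|a_j\|^p$ for every integer $p\ge2$. Since $S$ does not depend on $p$, (\ref{rate}) holds with right side $C_\delta k^{-2+\delta}$ for every $\delta>0$. The constant depends only on $\delta$, $\mu$, $\max_j\|a_j\|$ and the scalar parameters. It does not depend on the number of features or of samples.
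\end{itemize}

\section{Concluding Remarks}\label{sec5}
For a definable nonsmooth term and bounded iterates, the worst-case complexity of TAS-ADM has the exact exponent $\min\{2,1+\frac{d-1}{p-1}\}$. The value $2$ obtained in \cite{BLGJ} is optimal precisely when $p\le d$. As $p$ grows, the exponent tends to the value $1$ given by KL arguments, although the KL inequality may fail. For the two sparse models of \cite{BLGJ}, the improved bounds are uniform in the dimensions.

The results concern exponents. The constants involve the number $M$ of Lemma \ref{tame} and covering numbers of balls, so they may grow very quickly with $m$, or with $S$ in Theorem \ref{sparse}. The lower bound is a worst-case statement about this algorithm, and its hard function depends on $\epsilon$. In the borderline case $p=d$, a factor $\log^d(1/\epsilon)$ remains between the two bounds.

\end{document}
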